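# The price of unknown error densities in subsampling for functional composite quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional composite quantile regression, the subsampling probabilities that minimize the asymptotic integrated mean squared error (IMSE) depend on the conditional error densities. They are therefore replaced by probabilities that do not. We find the order of the worst-case loss that any such replacement must incur. The loss is measured by the sandwich IMSE of the inverse probability weighted spline estimator, and the densities at the fitted quantiles may vary with the curve within $[1-\delta,1+\delta]$, for a fixed $\delta\in(0,1)$. For every nonsingular covariance matrix and every smoothing parameter, the order is given by an explicit spectral index. For bounded curves whose covariance is aligned with the penalty and has eigenvalues of order $j^{-a}$, $a>1$, the order is $m^{\alpha}$, where $m$ is the effective dimension and
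$$\alpha=\min\Big\{\frac{a(a-1)}{2(a+1)},\ \frac{a}{a+2}\Big\}.$$
One rule, computed without the responses, attains both orders. On the same class of bounded curves and for a fixed number of quantile levels, the L-optimal and uniform probabilities have worst-case loss of order $m^{a-1}$.

## 1 Introduction

Regression of a scalar response on a curve is a basic problem of functional data analysis. Estimation of the slope function is ill-posed, and its difficulty is governed by the decay of the covariance eigenvalues (Hall & Horowitz, 2007). Quantile versions of the model were studied by Cardot et al. (2005) and Kato (2012). Composite quantile regression (CQR), due to Zou & Yuan (2008), gains efficiency by fitting one slope at several quantile levels.

For massive data, such models are often fitted on a weighted subsample. Wang et al. (2018) chose the sampling probabilities by the A- and L-optimality criteria. Wang & Ma (2021) did so for quantile regression, and recommended the L-optimal probabilities because the A-optimal ones involve the conditional densities of the response. Yuan et al. (2022) treated CQR. Ting & Brochu (2018) expressed optimal probabilities through influence functions, and Imberg et al. (2023) developed a general theory of the criteria.

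For functional covariates, Liu et al. (2023) introduced functional L-optimality and Yan et al. (2023) applied it to quantile regression. Vayness & Sangnier (2026) studied L-optimality in reproducing kernel Hilbert spaces. Pan, Yuan & Wang (2024) treated functional CQR. Their target is the IMSE of the slope, but they implement L-optimal probabilities, again to avoid the densities. We know of no result that says how much must be lost by avoiding them.

The best general guarantee that we know comes from numerical linear algebra. The $\ell_1$ Lewis weights (Lewis, 1978; Cohen & Peng, 2015) dominate the sensitivities of all linear forms (Clarkson et al., 2019), and Li et al. (2020) used them for quantile regression. Together with the variance bound for sensitivity sampling (Langberg & Schulman, 2010), they give a loss of order at most the number $d$ of spline coefficients. Kong & Wiens (2015) studied a different minimax problem, the choice of experimental designs for quantile regression under misspecification and heteroscedasticity.

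We allow the error density to depend on the curve, as Wang & Ma (2021) and Yan et al. (2023) do. The formulas of Pan et al. (2024) are the special case of a common density. When the densities at the fitted quantiles range over a fixed interval around one, we prove the following.

1. For every nonsingular covariance and every smoothing parameter, the minimax loss is of the order of a spectral index $\kappa\le d$ (Theorem 2.1).
2. For bounded curves with eigenvalues of order $j^{-a}$ aligned with the penalty, it is of order $m^\alpha$ (Theorem 2.2). The exponent changes form at $a=(1+\sqrt{17})/2$.
3. On that class, estimating the densities from a uniform pilot sample cannot give bounded loss unless the pilot size is at least of order $m^a$ (Theorem 2.3).
4. On that class, with a fixed number of levels, the probabilities of Pan et al. (2024) have worst-case loss of order $m^{a-1}$ (Theorem 3.1). Since $\alpha<(a-1)/2$, their exponent can always be more than halved, but it cannot be reduced to zero.

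These are worst-case results about the asymptotic design criterion used in this literature. We take that criterion as given, and make no claim about finite-sample risk or about other estimators.

Section 2 gives the criterion, the sampling rule and the minimax bounds. Section 3 compares the rule with existing ones, and Section 4 applies the general bound to particular spectra. The proofs are in the Appendix.

## 2 Methodology

Consider the model
$$y_i=\int_0^1x_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,N.$$
The curves have law $\mu$, with $E\|x\|_2^2<\infty$. For a fixed design, $\mu$ is their empirical distribution. Let $K\ge1$, $\tau_k=k/(K+1)$ and $0<\delta<1$.

Let $\mathcal F_\delta$ be the class of conditional error densities $f(\cdot\mid x)$ for which there are constants $b_{01}<\dots<b_{0K}$ such that $f(\cdot\mid x)$ is continuous at each $b_{0k}$ and
$$\Pr(\varepsilon<b_{0k}\mid x)=\tau_k,\qquad f_k(x):=f(b_{0k}\mid x)\in[1-\delta,1+\delta].$$
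After rescaling the response, the second requirement is the usual condition that these densities are bounded away from zero and infinity.

We write $\|\cdot\|$ for the Euclidean or operator norm, $v^{\otimes2}=vv^T$, and $\preceq$ for the Loewner order.

### 2.1 The subsampling estimator and its asymptotic IMSE

Let $B(t)$ be the vector of $d=M+p+1$ normalized B-splines of degree $p$ with $M$ interior knots. For $1\le q\le p$, put
$$U=\int_0^1xB\,dt,\qquad \Omega=\int_0^1B^{\otimes2}dt,\qquad D_q=\int_0^1(B^{(q)})^{\otimes2}dt.$$
One draws $n$ observations with replacement, with probabilities $\pi_i$. For a smoothing parameter $\lambda\ge0$, one minimizes
$$\frac1n\sum_{i=1}^n\sum_{k=1}^K\frac{\varrho_{\tau_k}(y_i^*-b_k-U_i^{*T}\theta)}{N\pi_i^*}+\frac{\lambda}{2N}\theta^TD_q\theta,$$
where stars mark sampled values and $\varrho_\tau(v)=v\{\tau-I(v<0)\}$. The slope estimate is $B^T\hat\theta$.

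Let $\tilde U_k=(U^T,e_k^T)^T$, where $e_k$ is the $k$th unit vector of $\mathbb R^K$, and let $\psi_k=\tau_k-I(\varepsilon<b_{0k})$. The score and the Hessian are
$$s=\sum_k\psi_k\tilde U_k,\qquad H_f=\sum_kE(f_k\tilde U_k^{\otimes2})+\operatorname{diag}(\lambda D_q/N,\,0).$$
The influence of one observation on the slope has $L^2$ norm
$$g_f=\big\|(B^T(\cdot),0^T)H_f^{-1}s\big\|_2 .$$

A *rule* is a nonnegative function $w(x,\varepsilon,b_0)$, used through $\pi_i=w_i/\sum_jw_j$. The integrated sandwich variance, with full-data averages replaced by expectations, is
$$\operatorname{IMSE}(w,f)=n^{-1}E(w)\,E(g_f^2/w),\tag{2.1}$$
where $0/0=0$. This is the asymptotic IMSE criterion of Pan et al. (2024).

By the Cauchy–Schwarz inequality, (2.1) is minimized by $w=g_f$. This is the A-optimal rule with the $L^2$ norm of the slope in place of the Euclidean norm of all coefficients. Define
$$\operatorname{Loss}(w,f)=\frac{E(w)E(g_f^2/w)}{(Eg_f)^2}\ge1,\qquad \operatorname{Price}(\mu)=\inf_w\sup_{f\in\mathcal F_\delta}\operatorname{Loss}(w,f).$$
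The loss is taken to be infinite unless $0<Ew<\infty$.

A rule in the infimum may use $\mu$, $\delta$, $\lambda$, the true errors and the true intercepts. Only $f$ is withheld. In particular, the L-optimal rule $w^L=\|s\|$ of Pan et al. (2024) is allowed.

### 2.2 Minimax subsampling probabilities

In orthonormal coordinates, put
$$u=\Omega^{-1/2}(U-EU),\qquad \Gamma=Eu^{\otimes2},\qquad P=\frac{\lambda}{NK}\Omega^{-1/2}D_q\Omega^{-1/2}.$$
We assume throughout that $\Gamma$ is nonsingular, with eigenvalues $\gamma_1\ge\dots\ge\gamma_d>0$. Let
$$A_0=(\Gamma+P)^{-1},\qquad \rho=\delta\,\|A_0\Gamma^{1/2}\|,\qquad \omega_j=(1+\rho^2\gamma_j)^{-1/2}.$$
The spectral index is
$$\kappa=\min\{l\le d:\ \omega_1+\dots+\omega_l\ge1\},\tag{2.2}$$
with $\kappa=d$ if the set is empty.

**Algorithm 1.** Subsampling probabilities that do not use the densities.

- **Step 1.** Compute $\kappa$ and $z=(I+\rho^2\Gamma)^{1/2}A_0u$.
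- **Step 2.** Find $\nu\ge0$ and weights $\ell=\ell(z)$ such that
$$\ell(z)^2=z^T\{E(z^{\otimes2}/\ell)+\nu I\}^{-1}z,\qquad E\ell=\kappa.\tag{2.3}$$
- **Step 3.** Sample with probabilities proportional to
$$w^*=1+\frac{\ell(z)}{\kappa}+\frac{\|z\|}{E\|z\|}.$$

The weights in (2.3) are $\ell_1$ Lewis weights with a ridge term, in the manner of ridge leverage scores (Alaoui & Mahoney, 2015). We do not claim this device as new. What matters here is the choice of $z$ and $\kappa$.

Lemma A.2 shows that the weights exist. For each $\nu$, the iteration of Cohen & Peng (2015) converges geometrically, and $\nu$ can be found by bisection. One iteration costs $O(Nd^2)$ operations, so the rule is more expensive than $w^L$. It needs no responses and no pilot fit.

**Theorem 2.1.** *Let $K\ge1$, $\lambda\ge0$ and $0<\delta<1$, and let $\Gamma$ be any positive definite matrix.*

*(i) For every $\mu$ with covariance $\Gamma$,*
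$$\sup_{f\in\mathcal F_\delta}\operatorname{Loss}(w^*,f)\le\frac{60\,\kappa}{1-\delta}.$$

*(ii) There is a finitely supported $\mu$ with covariance $\Gamma$ such that*
$$\operatorname{Price}(\mu)\ge\frac{\kappa}{16}.$$

All the Hessians $H_f$ are within constant factors of one another in the Loewner order, so one might expect a bounded price. However, $g_f$ involves the square of an inverse, and squaring does not preserve that order. A small change of density on a few curves can couple a well-determined direction to a poorly determined one. This changes which of the other curves are influential.

### 2.3 Bounded curves

The distributions constructed for Theorem 2.1(ii) contain rare curves of very large norm. Pan et al. (2024) assume bounded curves, and this changes the answer.

Let $\phi_1,\dots,\phi_d$ be orthonormal eigenvectors of $P$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_d$. Fix $a>1$ and $0<c_1\le c_2$ with $c_1\sum_{j\ge1}j^{-a}\le1/4$. Put $\Lambda=\sum_{j\le d}j^{-a}\phi_j^{\otimes2}$. Let $\mathcal M$ be the class of laws $\mu$ that satisfy the following conditions.

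- **(C1)** $\|x\|_2\le1$ almost surely.
- **(C2)** $c_1\Lambda\preceq\Gamma\preceq c_2\Lambda$.

Condition (C1) forces $\operatorname{tr}\Gamma\le1$. Condition (C2) specifies how the eigenvalues decay and aligns the covariance with the penalty. When $\lambda=0$, the basis $\phi_j$ is arbitrary.

The effective dimension is
$$m=\max\{j\le d:\ \lambda_j\le j^{-a}\}.$$
It equals $d$ when $\lambda=0$, and it is always of the order of the degrees of freedom $\operatorname{tr}(A_0\Gamma)$ (Lemma A.4). Define
$$\alpha=\min\Big\{\frac{a(a-1)}{2(a+1)},\ \frac a{a+2}\Big\}.$$
The first term is the smaller one exactly when $a<(1+\sqrt{17})/2$.

**Theorem 2.2.** *There are constants $c,C>0$, depending only on $a,c_1,c_2,\delta$, such that*
$$c\,m^\alpha\le\sup_{\mu\in\mathcal M}\operatorname{Price}(\mu)\le\sup_{\mu\in\mathcal M}\sup_{f\in\mathcal F_\delta}\operatorname{Loss}(w^*,f)\le C\,m^\alpha.$$

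Algorithm 1 does not use $a$, $c_1$ or $c_2$.

Two-step algorithms begin with a uniform pilot sample, from which one could try to estimate $H_f$. We model the pilot as $n_0$ independent observations, and evaluate the loss with the chosen rule held fixed.

**Theorem 2.3.** *For every $n_0\ge0$ there is a finitely supported $\mu\in\mathcal M$ with the following property. Let $\hat w$ be any rule chosen from $\mu$, $\beta$, $b_0$ and a pilot of size $n_0$. Then for some $f\in\mathcal F_\delta$, with probability at least $1/4$,*
$$\operatorname{Loss}(\hat w,f)\ge c\,\min\{m^\alpha,\ (m^a/n_0)^{1/3}\}.$$
*Here $m^a/0=\infty$, and $c>0$ depends only on $a,c_1,c_2,\delta$.*

Thus a uniform pilot of size $n_0\le m^{a-3\alpha}$ does not improve on the worst-case order attained by $w^*$. Bounded loss requires $n_0$ to be at least of order $m^a$. We do not claim that the bound is sharp for $n_0>m^{a-3\alpha}$, and it does not cover nonuniform pilots.

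## 3 Comparison of the subsampling methods

**Theorem 3.1.** *Let $w$ be the L-optimal rule $w^L$ or the uniform rule $w\equiv1$. Then*
$$c\,m^{a-1}\le\sup_{\mu\in\mathcal M}\sup_{f\in\mathcal F_\delta}\operatorname{Loss}(w,f)\le C\,m^{a-1},$$
*where $c,C>0$ depend only on $a,c_1,c_2,\delta,K$. The lower bound already holds for errors that are independent of the curves.*

The two rules have the same order because, under (C1), the intercept part of the score keeps $w^L$ between two positive constants. Table 1 lists the exponents given by the theorems.

**Table 1.** Exponent of $m$ in the worst-case loss, for fixed $\delta$ and $K$.

| Method and conditions | $a=3/2$ | $a=2$ | $a=3$ | $a=4$ | $a=8$ |
|---|---|---|---|---|---|
| L-optimal or uniform, (C1)–(C2) | 1/2 | 1 | 2 | 3 | 7 |
| Algorithm 1 and lower bound, (C1)–(C2) | 3/20 | 1/3 | 3/5 | 2/3 | 4/5 |
| Algorithm 1 and lower bound, (C2) only | 3/7 | 1/2 | 3/5 | 2/3 | 4/5 |

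The last row is derived in the next section. The classical guarantee for Lewis weights is of order $d\ge m$, whereas $\alpha<1$ for every $a$.

## 4 Applications

**Polynomial decay without (C1).** The proof of Theorem 2.2 shows that (C2) alone gives $\kappa\le Cm^{a/(a+2)}$. Conversely, take $\Gamma=c_1\Lambda$. Then $\rho\ge\delta\gamma_m^{1/2}/(\gamma_m+\lambda_m)\ge cm^{a/2}$, so
$$\omega_1+\dots+\omega_l\le Cl^{1+a/2}m^{-a/2}.$$
Hence $\kappa\ge cm^{a/(a+2)}$, and by Theorem 2.1 the worst-case price under (C2) is of order $m^{a/(a+2)}$. For the Brownian rate $a=2$, the price is of order $m^{1/2}$ in general and $m^{1/3}$ for bounded curves.

**Exponential decay.** If $\lambda=0$ and $\gamma_j=e^{-j}$, then $\omega_j\le\delta^{-1}e^{-(d-j)/2}$. Summing gives $\kappa\ge d-2\log(3/\delta)$. For this spectrum, the order $d$ given by Lewis weights cannot be improved in the worst case.

**Prediction error.** The proof of Theorem 2.1 holds for any quadratic loss $\theta^T\Omega\theta$ with $\Omega$ positive definite. Prediction error corresponds to $\Omega=\operatorname{Cov}(U)$. Then $\Gamma=I$, $\rho<1$ and $\kappa\le2$, so the price is bounded. Its growth under the IMSE is an effect of ill-posedness.

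**A common density.** If $\lambda=0$ and $f$ is known not to depend on $x$, Lemma A.1 gives $g_f\propto|\sum_k\psi_k|\,\|\Gamma^{-1}u\|$, and nothing is lost. Theorem 2.2 shows that this conclusion fails under any fixed amount of heterogeneity, however small.

## Appendix

We first prove five lemmas. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a,c_1,c_2,\delta$. Put $\bar\psi=K^{-1}\sum_k\psi_k$ and
$$\bar u_k=\frac{E(f_ku)}{Ef_k},\qquad \Gamma_f=\frac1K\sum_kE\{f_k(u-\bar u_k)^{\otimes2}\},\qquad A_f=(\Gamma_f+P)^{-1},\qquad Z_f=E\|A_fu\|.$$

**Lemma A.1.** *For $f\in\mathcal F_\delta$, the vector $(\psi_k)$ is independent of $x$, and $(1-\delta)\Gamma\preceq\Gamma_f\preceq(1+\delta)\Gamma$. Moreover,*
$$g_f=\Big\|A_f\frac1K\sum_k\psi_k(u-\bar u_k)\Big\|,\qquad \frac{g_f}{Eg_f}\le\frac{4\|A_fu\|}{Z_f}+\frac8{1-\delta}.\tag{A.1}$$

***The proof of Lemma A.1.*** The vector $(\psi_k)$ is a function of $J=\#\{k:\varepsilon\ge b_{0k}\}$. Given $x$, the variable $J$ is uniform on $\{0,\dots,K\}$, which gives independence. The bounds on $\Gamma_f$ follow from
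$$E[f_k\{v^T(u-\bar u_k)\}^2]=\min_{c}E\{f_k(v^Tu-c)^2\}.$$

Write $H_f^{-1}s=(\theta^T,b^T)^T$. The $k$th intercept equation is $E(f_kU)^T\theta+(Ef_k)b_k=\psi_k$. Eliminating the $b_k$ gives
$$K(\Gamma_f+P)\Omega^{1/2}\theta=\sum_k\psi_k(u-\bar u_k).$$
Since $g_f=\|\Omega^{1/2}\theta\|$, the identity in (A.1) follows.

We have $\bar\psi=J/K-1/2$, so $|\bar\psi|\le1/2$. Its mean absolute value is $(K+1)/(4K)$ for odd $K$ and $(K+2)/(4K+4)$ for even $K$. Thus $E|\bar\psi|\ge1/4$.

Since $\bar u_k=E\{(f_k-1)u\}/Ef_k$, we have $\|A_f\bar u_k\|\le Z_f/(1-\delta)$. Hence
$$g_f\le\tfrac12\|A_fu\|+Z_f/(1-\delta).$$

For a centered random vector $Y$ and a constant vector $c$, Jensen's inequality gives $\|c\|\le E\|Y-c\|$. Therefore $E\|Y\|\le2E\|Y-c\|$. Applying this given $J$, with $Y=\bar\psi A_fu$, yields $Eg_f\ge E|\bar\psi|\,Z_f/2\ge Z_f/8$. The inequality in (A.1) follows. ∎

**Lemma A.2.** *Let $z$ be an integrable random vector that is not concentrated on a proper subspace of $\mathbb R^d$, and let $\kappa\in\{1,\dots,d\}$. Then (2.3) has a solution, with $\nu=0$ if $\kappa=d$. For every $d\times d$ matrix $A$ with singular values $0<\sigma_1\le\dots\le\sigma_d$,*
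$$\frac{\|Az\|}{E\|Az\|}\le\Big(1+\frac{\sigma_d}{\sigma_1+\dots+\sigma_\kappa}\Big)\ell(z).$$
*If $\kappa=d$, the factor in parentheses can be replaced by one.*

***The proof of Lemma A.2.*** Consider the positive measurable functions $\ell$ on $\mathbb R^d\setminus\{0\}$ for which $\log(\ell(z)/\|z\|)$ is bounded, and set $\ell(0)=0$. They form a complete space under the metric $\sup_{z\ne0}|\log\ell-\log\ell'|$. Put
$$S_\ell=E(z^{\otimes2}/\ell),\qquad (T_\nu\ell)(z)=\{z^T(S_\ell+\nu I)^{-1}z\}^{1/2}.$$
If $\ell$ and $\ell'$ are within a factor $e^c$ of each other, so are $S_\ell+\nu I$ and $S_{\ell'}+\nu I$ in the Loewner order. Hence $T_\nu$ is a contraction with constant $1/2$. Its fixed point $\ell_\nu$, with $S=S_{\ell_\nu}$, satisfies
$$E\ell_\nu=E(\ell_\nu^2/\ell_\nu)=\operatorname{tr}\{(S+\nu I)^{-1}S\}.$$
In particular, $E\ell_0=d$.

For $\nu,\nu'>0$, the maps $T_\nu$ and $T_{\nu'}$ differ by at most $\frac12|\log(\nu/\nu')|$. Their fixed points therefore differ by at most $|\log(\nu/\nu')|$, and $E\ell_\nu$ is continuous on $(0,\infty)$.

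The bound $\ell_\nu\le\|z\|/\sqrt\nu$ shows that $E\ell_\nu\to0$ as $\nu\to\infty$. It also gives $S/\nu\succeq\nu^{-1/2}E(z^{\otimes2}/\|z\|)$, so $E\ell_\nu\to d$ as $\nu\to0$. Thus (2.3) has a solution.

Let $W=(S+\nu I)^{-1/2}$. Then $\ell=\|Wz\|$, $\sqrt\nu\|W\|\le1$ and $W^{-1}=SW+\nu W$. Also
$$\|ASW\|=\|E\{Az(Wz)^T/\ell\}\|\le E\|Az\|.$$
It follows that
$$\|Az\|\le\|AW^{-1}\|\,\ell\le(E\|Az\|+\sqrt\nu\,\sigma_d)\,\ell.\tag{A.2}$$
This settles the case $\kappa=d$.

Otherwise, put $|A|=(A^TA)^{1/2}$. The vector $\sqrt\nu W^2z/\ell$ has norm at most one, so
$$E\|Az\|\ge\sqrt\nu\,E(z^T|A|W^2z/\ell)=\sqrt\nu\operatorname{tr}(|A|W^2S).$$
The symmetric matrix $W^2S$ lies between $0$ and $I$ and has trace $\kappa$. Its diagonal entries in an eigenbasis of $|A|$ therefore lie in $[0,1]$ and sum to $\kappa$. Hence $E\|Az\|\ge\sqrt\nu(\sigma_1+\dots+\sigma_\kappa)$. Substituting this bound on $\sqrt\nu$ in (A.2) proves the lemma. ∎

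**Lemma A.3.** *Let $\Delta$ be symmetric with $\|\Delta\|\le\delta$, and let $Q=(I+\rho^2\Gamma)^{1/2}$. For any $u\in\mathbb R^d$, put $v=A_0u$ and $v'=(\Gamma+P+\Gamma^{1/2}\Delta\Gamma^{1/2})^{-1}u$. Then*
$$v-v'=A_0\Gamma^{1/2}\Delta\Gamma^{1/2}v',\qquad\|\Gamma^{1/2}(v-v')\|\le\delta\|\Gamma^{1/2}v'\|,\tag{A.3}$$
$$\|Qv\|\le(1+\sqrt2)\|Qv'\|,\qquad\|v'\|\le\frac{\sqrt2}{1-\delta}\|Qv\|.\tag{A.4}$$

***The proof of Lemma A.3.*** The identity is the resolvent identity. The inequality in (A.3) follows from $\|\Gamma^{1/2}A_0\Gamma^{1/2}\|\le1$. The identity also gives $\|v-v'\|\le\rho\|\Gamma^{1/2}v'\|$.

Since $\|Qv\|^2=\|v\|^2+\rho^2\|\Gamma^{1/2}v\|^2$ for every vector $v$, we obtain
$$\|Q(v-v')\|\le\sqrt2\rho\|\Gamma^{1/2}v'\|\le\sqrt2\|Qv'\|.$$
This proves the first part of (A.4).

By (A.3), $\|\Gamma^{1/2}v'\|\le\|\Gamma^{1/2}v\|/(1-\delta)$. Hence $\|v'\|\le\|v\|+\rho\|\Gamma^{1/2}v\|/(1-\delta)$, which proves the second part. ∎

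By Lemma A.1, Lemma A.3 applies with $v'=A_fu$ and $Qv=z$.

**Lemma A.4.** *Under (C2), uniformly in $f\in\mathcal F_\delta$,*
$$\|A_f\|\lesssim m^a,\qquad\operatorname{tr}(A_f\Gamma)\asymp m,\qquad\rho\lesssim m^{a/2}.$$
*If (C1) also holds, then $Z_f\gtrsim m$.*

***The proof of Lemma A.4.*** Both $A_f$ and $A_0$ are within constant factors of $(\Lambda+P)^{-1}$ in the Loewner order. We have $\lambda_j\le j^{-a}$ for $j\le m$, and $\lambda_j>(m+1)^{-a}$ for $j>m$. This gives the norm bound.

Next, $\operatorname{tr}(A_f\Gamma)\asymp\sum_jj^{-a}/(j^{-a}+\lambda_j)$. The first $m$ terms lie in $[1/2,1]$, and the others sum to at most $(m+1)^a\sum_{j>m}j^{-a}\lesssim m$.

Further, $\rho^2\le\|A_0\Gamma A_0\|\le\|A_0\|$.

Finally, $\Omega^{-1/2}U$ is the coordinate vector of the projection of $x$ on the spline space. So (C1) gives $\|u\|\le2$, and $2Z_f\ge E(u^TA_fu)=\operatorname{tr}(A_f\Gamma)$. ∎

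For the lower bounds we specify a symmetric law for $u$ and take $x=u^T\Omega^{-1/2}B$, so that $\|x\|_2=\|u\|$. For an even function $h(u)$ with $|h|\le1$, define
$$f^h(\epsilon\mid x)=1+\delta h(u)\cos\{2\pi(K+1)(\epsilon+1/2)\},\qquad|\epsilon|\le1/2.$$

**Lemma A.5.** *The density $f=f^h$ belongs to $\mathcal F_\delta$, with $b_{0k}=\tau_k-1/2$, and*
$$\Gamma_f=\Gamma+\delta E(hu^{\otimes2}),\qquad g_f=|\bar\psi|\,\|A_fu\|.$$
*For any rule $w$ of finite loss and any sets of curves $C\subset C'$ with $E(\|A_fu\|1_C)>0$, we have $E(w1_C)>0$ and*
$$\operatorname{Loss}(w,f)\ge\frac{E(w1_{C'})}{E(w1_C)}\Big\{\frac{E(\|A_fu\|1_C)}{Z_f}\Big\}^2.\tag{A.5}$$

***The proof of Lemma A.5.*** The cosine equals one at each $b_{0k}$. It integrates to zero over each of the $K+1$ intervals that these points determine. Thus $f^h\in\mathcal F_\delta$ and $f_k=1+\delta h$. By symmetry $\bar u_k=0$, which gives both identities.

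The Cauchy–Schwarz inequality gives $\{E(g_f1_C)\}^2\le E(w1_C)E(g_f^2/w)$. Combine this with $Ew\ge E(w1_{C'})$ and the independence of $\bar\psi$ and $x$. ∎

### The proofs of the theorems

Since $Ew^*=3$, for any constant $G$,
$$g_f/Eg_f\le G\,w^*\quad\Longrightarrow\quad\operatorname{Loss}(w^*,f)\le3G.\tag{A.6}$$

***The proof of Theorem 2.1(i).*** Let $A=A_fA_0^{-1}Q^{-1}$, so that $Az=A_fu$. By (A.4), $\|A\|\le\sqrt2/(1-\delta)$, and every singular value of $QA$ is at least $1/(1+\sqrt2)$. The singular values of $Q^{-1}$ are $\omega_1\le\dots\le\omega_d$. Hence those of $A=Q^{-1}(QA)$ satisfy $\sigma_j\ge\omega_j/(1+\sqrt2)$.

If $\kappa<d$, then (2.2) gives $\sigma_1+\dots+\sigma_\kappa\ge1/(1+\sqrt2)$. Whether $\kappa<d$ or $\kappa=d$, Lemma A.2 therefore yields
$$\frac{\|A_fu\|}{Z_f}\le\Big(1+\frac{2+\sqrt2}{1-\delta}\Big)\ell\le\frac{5\ell}{1-\delta}.$$
By (A.1),
$$\frac{g_f}{Eg_f}\le\frac{20\ell+8}{1-\delta}\le\frac{20\kappa}{1-\delta}\,w^*.$$
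Now apply (A.6). ∎

***The proof of Theorem 2.1(ii).*** The loss is at least one, so we may assume $\kappa>16$. Put $R=\lfloor(\kappa-2)/3\rfloor$. The $\omega_j$ are nondecreasing and $\sum_{j=2}^{\kappa-1}\omega_j<1$, so $\sum_{j=2}^{R+1}\omega_j<1/3$. Since $\gamma_j^{-1/2}=\rho\,\omega_j(1-\omega_j^2)^{-1/2}$,
$$\sum_{j=2}^{R+1}\gamma_j^{-1/2}\le\rho/\sqrt8<\rho/2.$$

Let $\zeta_0$ be a unit right singular vector of $A_0\Gamma^{1/2}$ for its largest singular value. For $j=1,\dots,R$, choose a unit vector $\zeta_j$ that is orthogonal to $\zeta_0,\dots,\zeta_{j-1}$ and lies in the span of the leading $j+1$ eigenvectors of $\Gamma$. Complete these vectors to an orthonormal basis $\zeta_0,\dots,\zeta_{d-1}$. The vectors $v_j=\Gamma^{-1/2}\zeta_j$ satisfy $\|v_j\|\le\gamma_{j+1}^{-1/2}$ for $1\le j\le R$, so
$$\sum_{j=1}^R\|v_j\|<\rho/2.\tag{A.7}$$

*The curves.* Let $\eta>0$ be small, and let the $\xi_i$ be independent uniform signs.

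- With probability $1-\eta^4$, let $u$ be uniform on the union of the disjoint sets $C_j=\{\pm\eta A_0^{-1}v_j\}$, $1\le j\le R$.
- With probability $\eta^4$, let $u=\eta^{-2}\Sigma_\eta^{1/2}\sum_{i=0}^{d-1}\xi_i\zeta_i$, where
$$\Sigma_\eta=\Gamma-(1-\eta^4)\eta^2R^{-1}\sum_{j=1}^R(A_0^{-1}v_j)^{\otimes2}.$$

For small $\eta$, the matrix $\Sigma_\eta$ is positive definite and the two parts have disjoint supports. The covariance of $u$ is exactly $\Gamma$.

*The densities.* For $1\le j\le R$, let $h_j=\xi_0\xi_j$ on the second part and $h_j=0$ on the first. Take $f=f^{h_j}$. By Lemma A.5, as $\eta\to0$,
$$A_f\to A_{(j)}=(\Gamma+P+\Gamma^{1/2}\Delta_j\Gamma^{1/2})^{-1},\qquad\Delta_j=\delta(\zeta_0\zeta_j^T+\zeta_j\zeta_0^T).$$
For $l\notin\{0,j\}$ we have $\Delta_j\zeta_l=0$, so $A_{(j)}A_0^{-1}v_l=v_l$.

Put $v'=A_{(j)}A_0^{-1}v_j$ and $\zeta'=\Gamma^{1/2}v'$. By (A.3), $\|\zeta_j-\zeta'\|\le\|\zeta'\|$. Squaring gives $\zeta_j^T\zeta'\ge1/2$. By the choice of $\zeta_0$,
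$$\|v_j-v'\|=\|A_0\Gamma^{1/2}\Delta_j\zeta'\|\ge\|A_0\Gamma^{1/2}\|\,|\zeta_0^T\Delta_j\zeta'|\ge\rho/2.$$
With (A.7), this gives $\|v'\|>\sum_{1\le l\le R,\,l\ne j}\|v_l\|$.

The second part of the law contributes $O(\eta^2)$ to $Z_f$, and the first contributes a term of order $\eta$. Therefore
$$\frac{E(\|A_fu\|1_{C_j})}{Z_f}\longrightarrow\frac{\|v'\|}{\|v'\|+\sum_{l\ne j}\|v_l\|}>\frac12.$$
Fix $\eta$ so that the ratio on the left is at least $1/2$ for every $j$.

On $C'=\bigcup_lC_l$, the error law is the same under all the $f^{h_j}$. For any rule $w$, the numbers $E(w1_{C_l})$ therefore do not depend on $j$. Choose $j$ to be the index of the smallest one. Then (A.5) gives
$$\operatorname{Loss}(w,f^{h_j})\ge R/4\ge(\kappa-4)/12\ge\kappa/16.\qquad∎$$

***The proof of Theorem 2.2.*** The lower bound is the case $n_0=0$ of Theorem 2.3, which is proved next. We show that $w^*$ satisfies the upper bound with each of the two exponents.

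By (C2) and Lemma A.4, $\omega_j\gtrsim\min\{1,(j/m)^{a/2}\}$. Hence, for $l\le d$,
$$\omega_1+\dots+\omega_l\gtrsim l\min\{1,(l/m)^{a/2}\}.$$
It follows that $\kappa\lesssim m^{a/(a+2)}$, and Theorem 2.1(i) gives the exponent $a/(a+2)$.

For the other exponent, let $\Pi$ be the projection on the leading $l=\lceil m^{2/(a+1)}\rceil\le d$ eigenvectors of $\Gamma$. Since $\|\Gamma^{1/2}A_f\Gamma^{1/2}\|\le1/(1-\delta)$,
$$E\|\Pi\Gamma^{1/2}A_fu\|^2=\operatorname{tr}\{\Pi(\Gamma^{1/2}A_f\Gamma^{1/2})^2\}\le\frac l{(1-\delta)^2}.$$
Also $\|(I-\Pi)\Gamma^{1/2}A_fu\|\le\gamma_l^{1/2}\|A_fu\|$. The first part of (A.4) and Lemma A.4 now give
$$\frac{E\|z\|}{Z_f}\lesssim1+\frac{\rho\,E\|\Gamma^{1/2}A_fu\|}{Z_f}\lesssim1+m^{a/2}\Big(\frac{\sqrt l}m+l^{-a/2}\Big)\lesssim m^{a(a-1)/(2a+2)}.$$
By the second part of (A.4),
$$\frac{\|A_fu\|}{Z_f}\lesssim\frac{E\|z\|}{Z_f}\cdot\frac{\|z\|}{E\|z\|}\lesssim m^{a(a-1)/(2a+2)}\,w^*.$$
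Applying (A.1) and (A.6) completes the proof. ∎

***The proof of Theorem 2.3.*** Put $\gamma_j=c_1j^{-a}$ and
$$R=\big\lfloor\min\{m^\alpha,(m^a/n_0)^{1/3}\}\big\rfloor.$$
Let $\mu_0$ give probability $\gamma_j/2$ to each of $\pm\phi_j$, $j\le d$, and the remaining probability to $0$. Then $\mu_0\in\mathcal M$. If $R<8^{a/2}$, the theorem holds for $\mu_0$ because the loss is at least one. Assume from now on that $R\ge8^{a/2}$.

*Step 1: the scales.* Put
$$r=\lceil mR^{-1-2/a}\rceil,\qquad L=rR,\qquad\eta=R\gamma_L.$$
Since $R\le m^{a/(a+2)}$, the number rounded up in $r$ is at least one. Hence $mR^{-2/a}\le L\le2mR^{-2/a}\le m/4$. We claim that
$$(m/L)^{a/2}\asymp R,\qquad m\le L^{(a+1)/2},\qquad R\lesssim L^{a-1},\qquad n_0\eta\le1/4.\tag{A.8}$$

The first relation is immediate. The second holds because $R\le m^{a(a-1)/(2a+2)}$ gives $L\ge m^{2/(a+1)}$. For $a\ge2$, the third follows from $R\le L$. For $a<2$, the first two give $R\lesssim L^{a(a-1)/4}\le L^{a-1}$. Finally, $n_0\eta\le c_1n_0R^3m^{-a}\le c_1\le1/4$.

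*Step 2: the curves.* Split $I=\{L+1,\dots,2L\}$ into blocks $I_1,\dots,I_r$ of size $R$. Attach to $I_i$ the index $m_i=m+1-i$, which satisfies $m_i>m/2\ge2L$. With independent uniform signs $\xi_j$, define a symmetric law for $u$ as follows.

- *Common curves.* For each $j\in I$, the set $C_j=\{\pm(2L\gamma_j)^{1/2}\phi_j\}$ has probability $1/(4L)$.
- *Rare curves.* For each $i\le r$, with probability $\eta$,
$$u=\eta^{-1/2}\Big\{\sum_{j\in I_i}(\gamma_j/2)^{1/2}\xi_j\phi_j+\gamma_{m_i}^{1/2}\xi_{m_i}\phi_{m_i}\Big\}.$$
- *Remaining curves.* For each $j\notin I\cup\{m_1,\dots,m_r\}$, the set $\{\pm\phi_j\}$ has probability $\gamma_j$.

Each of the three groups has probability at most $1/4$, because $r\eta=L\gamma_L\le\sum_j\gamma_j\le1/4$. The probability left over is placed at $0$.

The squared norms in the three groups are at most $1/2$, $(R/2+1)/R\le1$ and $1$. The covariance is exactly $c_1\Lambda$. Thus $\mu\in\mathcal M$.

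*Step 3: the densities.* Select one index $j_i\in I_i$ in each block. Let $h=\xi_{j_i}\xi_{m_i}$ on the rare curves of block $i$, and let $h=0$ elsewhere. Take $f=f^h$.

In the basis $(\phi_j)$, the matrix $\Gamma_f+P$ has diagonal entries $\bar\gamma_j=\gamma_j+\lambda_j$, and $\bar\gamma_j\asymp j^{-a}$ for $j\le m$. Its only nonzero off-diagonal entries are $\delta(\gamma_{j_i}\gamma_{m_i}/2)^{1/2}$, in positions $(j_i,m_i)$ and $(m_i,j_i)$. Each resulting $2\times2$ block has determinant between $\bar\gamma_{j_i}\bar\gamma_{m_i}/2$ and $\bar\gamma_{j_i}\bar\gamma_{m_i}$. Inverting the blocks gives
$$\|A_f\phi_{j_i}\|\asymp(Lm)^{a/2}\asymp RL^a,\qquad\|A_f\phi_{m_i}\|\asymp m^a.$$
For every other $j$, we have $\|A_f\phi_j\|=1/\bar\gamma_j$.

Put $Z=L^{(a+1)/2}$. Using (A.8), the contributions to $Z_f$ are as follows.

- Each unselected $C_j$ contributes an amount of order $L^{-1}L^{(1-a)/2}L^a=Z/L$.
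- Each selected $C_{j_i}$ contributes an amount of order $RZ/L=Z/r$.
- On a rare curve, the triangle inequality gives $\|A_fu\|\lesssim\eta^{-1/2}(RL^{a/2}+m^{a/2})\asymp\eta^{-1/2}RL^{a/2}$. Together, the rare curves contribute at most a constant times $r\eta^{1/2}RL^{a/2}\asymp L\sqrt R\lesssim Z$.
- The remaining curves contribute at most $\sum_j\gamma_j/\bar\gamma_j\lesssim m\le Z$.

Consequently $Z_f\lesssim Z$. For every selection and every $i$,
$$E(\|A_fu\|1_{C_{j_i}})/Z_f\gtrsim1/r.\tag{A.9}$$

*Step 4: the pilot.* Draw $j_1,\dots,j_r$ independently and uniformly from their blocks, and then draw the pilot. Let $\mathcal B$ be the set of blocks none of whose rare curves appears in the pilot. The expected number of other blocks is at most $rn_0\eta\le r/4$. Hence $|\mathcal B|\ge r/2$ with probability at least $1/2$.

The likelihood of the pilot does not involve $j_i$ for $i\in\mathcal B$. These indices therefore remain uniform given the pilot and any independent randomization used to choose $\hat w$.

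For a fresh observation, let $W_j=E(\hat w1_{C_j})$ with $\hat w$ held fixed. This number does not depend on the selection, since $h=0$ on $C_j$. If $\sum_{j\in I}W_j$ is zero or infinite, the loss is infinite. Otherwise
$$X=\sum_{i\in\mathcal B}W_{j_i}\Big/\sum_{j\in I}W_j$$
has conditional mean at most $1/R$. So $X\le2/R$ with conditional probability at least $1/2$.

Thus, with probability at least $1/4$, both $|\mathcal B|\ge r/2$ and $X\le2/R$. On this event, apply (A.5) with $C=\bigcup_{i\in\mathcal B}C_{j_i}$ and $C'=\bigcup_{j\in I}C_j$. By (A.9), $\operatorname{Loss}(\hat w,f)\gtrsim R$.

The probability bound holds on average over the selections, so it holds for at least one fixed selection. ∎

***The proof of Theorem 3.1.*** The B-splines are nonnegative and sum to one, so (C1) gives $\|U\|\le\int_0^1|x|\,dt\le1$. Also $1/(K+1)\le|\psi_k|\le1$. Since
$$(w^L)^2=K^2\bar\psi^2\|U\|^2+\sum_k\psi_k^2,$$
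we have $1/(K+1)\le w^L\le2K$. For both rules, the loss is therefore within a factor depending only on $K$ of $Eg_f^2/(Eg_f)^2$.

By (A.1) and Lemma A.4,
$$\frac{Eg_f^2}{(Eg_f)^2}\lesssim1+\frac{\operatorname{tr}(A_f^2\Gamma)}{Z_f^2}\le1+\frac{\|A_f\|\operatorname{tr}(A_f\Gamma)}{Z_f^2}\lesssim m^{a-1}.$$

For the lower bound, take the law $\mu_0$ from the preceding proof and $f=f^h$ with $h=0$. The errors are then independent of the curves, and $g_f=|\bar\psi|\,\|A_0u\|$. Since $E\bar\psi^2\ge(E|\bar\psi|)^2$,
$$\frac{Eg_f^2}{(Eg_f)^2}\ge\frac{\sum_j\gamma_j/(\gamma_j+\lambda_j)^2}{\{\sum_j\gamma_j/(\gamma_j+\lambda_j)\}^2}\gtrsim\frac{m^{a+1}}{m^2}=m^{a-1}.\qquad∎$$
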